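\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Finite-Time Jacobi-Style Iteration for Distributed\\ Submodular Maximization with One Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the projected stochastic gradient iteration of Du, Qian, Claudel and Sun for distributed submodular maximization. Their theorem gives an averaged $\mathcal{O}(1/T)$ rate, provided that best responses are unique, the sample-size is large enough and the step-size is small enough. We prove that one sample suffices, and that the iteration stops at an exact equilibrium after a finite time with a geometric tail. A local tie-breaking rule removes the uniqueness assumption. With $K$ strategies per agent, payoff differences at most $\Delta$, and fresh samples from distributions delayed by at most $D$ iterations, every step-size below $1/(K(D+1)\Delta)$ works. This bound does not depend on the number of agents. It is optimal up to a factor of four, and we find the exact threshold for $K=2$. Applied to a known auxiliary objective, the iteration stops with probability one at a $(1-1/e-\epsilon)$-approximate solution. We also show that an entropic variant converges for every constant step-size, and that an anchored variant stops in pseudo-polynomial expected time.
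\end{abstract}

\section{Introduction}\label{sec:intro}

We consider $I$ agents, each of which picks one strategy from its own finite set, and whose common task is
\begin{equation}\label{P}
\begin{aligned}
\text{maximize}\quad &F(a_1,a_2,\cdots,a_I)\\
\text{subject to}\quad &a_i\in\mathcal{A}_i,\quad i=1,2,\cdots,I,
\end{aligned}\tag{P}
\end{equation}
where $F$ is monotone and submodular. The sequential greedy algorithm attains half of the optimum \cite{FNW}. Continuous greedy \cite{CCPV} and non-oblivious local search \cite{FW,BF} reach or approach the ratio $1-1/e$, which cannot be improved with polynomially many evaluations of $F$ \cite{NW}.

Du, Qian, Claudel and Sun \cite{Du} proposed a method in which all agents update at once. Each agent holds a distribution over its strategies, broadcasts $M$ samples from it, and takes a projected gradient step of constant size $\gamma$ using the samples it receives. Their Theorems 1 and 2, without and with bounded delays, state that the expected squared step tends to zero and that its running average is $\mathcal{O}(1/T)$. The fixed points of the iteration are equilibria, which have at least half the optimal value. The theorems require every best response to be unique. They also require $M$ to exceed an unspecified constant, and $\gamma$ to be below $2$ divided by the Lipschitz constant of the gradient, which can grow linearly with $I$.

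Other distributed methods approach the ratio $1-1/e$ \cite{Robey,RK,Zhang}, and recent ones handle online objectives with delays or bandit feedback \cite{XT,Du26}. They guarantee the value of a rounded solution, or a regret over a given horizon. The question in \cite{Du} is a different one, namely whether the agents settle on their decisions.

That question is also studied in stochastic optimization and in learning in games. General bounds for projected stochastic gradients with a constant step-size leave an error of order $1/M$ \cite{GLZ}. In potential games, exponential weights converge almost surely when the step-size decreases \cite{HCM}. Projection methods reach a strict equilibrium in finitely many steps if they start near it, or if it is globally stable \cite{MZ,GVM}. For a constant step-size and sampled strategies, the closest global result we know is that of D'Andrea, Gensbittel and Renault \cite{DGR}. They prove that exponential weights converge in strong coordination games, and describe the general convergence problem as essentially open.

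Our contribution is a global finite-time theorem for the iteration of \cite{Du}, with the following features.
\begin{enumerate}
\item It holds for every sample-size, including $M=1$, and for every initialization. The averaged rate $\mathcal{O}(1/T)$ becomes a geometric rate for the last iterate.
\item It holds for every objective once ties are broken locally. Under the assumptions of \cite{Du}, the iteration is unchanged.
\item In the sampling model analyzed in \cite{Du}, its only condition is $\gamma K(D+1)\Delta<1$, even when the delays vary adversarially. The constant $1$ cannot be replaced by any number above $4$.
\end{enumerate}
The admissible step-sizes include ones at which exact gradient ascent cycles forever, so our proof does not use a descent inequality. It shows that, from any state, the samples have a probability bounded away from zero of following an improvement path to its end. Such reachability arguments are classical for dynamics with inertia \cite{Young}, where an agent may always keep its strategy. A projected step can remove the current strategies of many agents from their supports at once, and the main work is to find a path on which this never happens. One ingredient, that a strategy can overtake another only while it is the better reply, parallels the improvement principle for fictitious play \cite{MSela}.

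Section~\ref{sec:prob} sets up the problem. Section~\ref{sec:SGD} treats instantaneous communication, and Section~\ref{sec:delay} treats delays and two variants of the iteration. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Problem Statement}\label{sec:prob}

Let $I\ge2$, and let $\mathcal{A}_1,\cdots,\mathcal{A}_I$ be disjoint sets of size $K\ge2$. A \emph{profile} $A=(a_1,\cdots,a_I)$ is identified with the set of its entries. We write $A=(a_i;A_{-i})$ to single out agent $i$, and $A^\star$ for an optimal profile.

\begin{assumption}\label{as:F}
The function $F$ is defined on the subsets of $\bigcup_i\mathcal{A}_i$ and has $F(\emptyset)=0$. Its marginal values $F(a\,|\,S):=F(S\cup\{a\})-F(S)$ are nonnegative and nonincreasing in $S$.
\end{assumption}

This assumption serves to bound the value of the limit. Theorems~\ref{th:main}--\ref{th:KL} below hold for any real function of the profile.

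\begin{definition}
A profile $A$ is an \emph{equilibrium} of $F$ if $F(A)\ge F(b;A_{-i})$ for all $i$ and all $b\in\mathcal{A}_i$.
\end{definition}

Let $\Delta^{\max}$ be the largest change of $F$ caused by one agent changing its strategy. It is assumed in \cite{Du} that each vector $F(\cdot\,;A_{-i})$ has a unique maximizer. We do not assume this. Instead, we order each $\mathcal{A}_i$, fix any $\kappa>0$, and set
\begin{equation}\label{u}
u_i(a;A_{-i}):=F(a;A_{-i})+\kappa\,\chi_i(a;A_{-i}).
\end{equation}
Here $\chi_i=1$ if $F(\cdot\,;A_{-i})$ has several maximizers and $a$ is the first of them, and $\chi_i=0$ otherwise. This needs no additional evaluation or message.

Over all vectors $u_i(\cdot\,;A_{-i})$, let $\Delta$ be the largest difference between two entries, and let $\delta>0$ be the smallest gap between the two largest entries. Then $\Delta\le\Delta^{\max}+\kappa$. Under the assumption of \cite{Du}, we have $u_i=F$ and $\Delta=\Delta^{\max}$.

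An \emph{improvement path} \cite{MShapley} is a sequence of profiles in which each step changes the strategy of one agent $i$ and strictly increases $u_i$. Such a step either increases $F$, or preserves $F$ and moves the agent to an earlier strategy. Hence no profile repeats. We denote by $H\le K^I$ the largest number of profiles on an improvement path.

To go beyond the ratio $1/2$, we use the auxiliary objective of Buchbinder and Feldman \cite{BF}, which builds on \cite{FW}. Fix an integer $\ell\ge1$, and let each agent choose a label $c_i\in\{1,\cdots,\ell\}$ along with its strategy. With $A_J:=\{a_i:c_i\in J\}$, define
\begin{equation*}
F_\ell:=\sum_{\emptyset\ne J\subseteq\{1,\cdots,\ell\}}\alpha_{|J|}F(A_J),\qquad
\alpha_j:=\frac{(1+1/\ell)^{j-1}}{\binom{\ell-1}{j-1}}.
\end{equation*}
Note that $F_1=F$. The next statement is \cite[Proposition 1.1]{BF} specialized to problem (\ref{P}).

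\begin{proposition}\label{pr:BF}
Under Assumption~\ref{as:F}, the strategies $A$ of any equilibrium of $F_\ell$ satisfy
\begin{equation}\label{ratio}
F(A)\ge\big(1-(1+1/\ell)^{-\ell}\big)F(A^\star).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The ratio in (\ref{ratio}) equals $1/2$ for $\ell=1$, and is always at least $1-1/e-1/(e\ell)$.

\section{Stochastic Gradient Method with One Sample}\label{sec:SGD}

\subsection{Sampled Gradient Iteration}

Agent $i$ holds a vector $\bp_i$ in the probability simplex $\mathcal{S}\subset\mathbb{R}^K$, and $P$ stacks these vectors. The point mass at $a$ is written $\be_a$, and $\be_A$ stacks the point masses of a profile. The multi-linear extension $f(P)$ is the expectation of $F$ when the agents draw their strategies independently from $P$. Its gradient in $\bp_i$ is the expectation of $F(\cdot\,;A_{-i})$.

The iteration of \cite{Du}, with the rule (\ref{u}), is as follows.

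\medskip
\noindent\textbf{Algorithm 1.} Start from any $P^0$. At iteration $k=0,1,\cdots$, all agents $i$ perform these steps simultaneously.

\noindent\texttt{(S.1)} Draw $M$ independent samples from $\bp_i^k$ and broadcast them.

\noindent\texttt{(S.2)} Arrange the received samples into $\hat A^1_{-i},\cdots,\hat A^M_{-i}$, and compute
\begin{equation}\label{grad}
\bg_i^k=\frac1M\sum_{m=1}^M u_i(\cdot\,;\hat A^m_{-i}).
\end{equation}
\texttt{(S.3)} With $\Pi_{\mathcal S}$ the Euclidean projection, set
\begin{equation}\label{iter}
\bp_i^{k+1}=\Pi_{\mathcal S}\big(\bp_i^k+\gamma\bg_i^k\big).
\end{equation}

\subsection{Finite-Time Convergence}

Let $T^\star$ be the first $k$ for which there is an equilibrium $A$ of $F$ with $P^t=\be_A$ for all $t\ge k$.

\begin{theorem}\label{th:main}
Let $M\ge1$ and $P^0$ be arbitrary, and let $0<\gamma<1/(K\Delta)$. Then $T^\star$ is finite almost surely. More precisely, for all $k\ge0$,
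\begin{align}
\Pr(T^\star>k)&\le(1-q)^{\lfloor k/L\rfloor},\label{tail}\\
\E\big[\|P^{k+1}-P^k\|^2\big]&\le 2I\,(1-q)^{\lfloor k/L\rfloor},\label{step}
\end{align}
where $L=H(\lceil 2/(\gamma\delta)\rceil+1)$ and $q=(1/K-\gamma\Delta)^{MIL}$.
\end{theorem}

The proof is in Appendix B. The left side of (\ref{step}) is the quantity bounded in \cite[Theorem 1]{Du}, summed over the agents. The right side is summable in $k$, so both conclusions of that theorem follow.

\begin{remark}\label{rem:hard}
The bound on $T^\star$ is very large when there are many agents. No method can have a bound polynomial in $I$ and $K$ alone. To see this, let $K=2$ and let $\psi$ be any function from profiles to $[0,1/2]$. Put $F(A)=I-\psi(A)$ on profiles, and $F(S)=\min\{|S|,I\}$ on all other sets. This function is monotone. It is submodular because $\psi$ can harm the inequality
\[
F(S\cup\{a\})+F(S\cup\{b\})\ge F(S)+F(S\cup\{a,b\})
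\]
only when $|S|=I-1$, where the slack is one. Its equilibria are the local minima of $\psi$ on the hypercube, and finding one takes $\Omega(2^{I/2}/I^2)$ queries in the worst case \cite{Aar}. Theorem~\ref{th:anchor} gives a pseudo-polynomial bound for a variant of the iteration.
\end{remark}

\section{Distributed Iteration with\\ Communication Delays}\label{sec:delay}

\subsection{Convergence and the Step-Size Threshold}

Suppose now that the samples of agent $j$ which agent $i$ uses in (\ref{grad}) come from $\bp_j^{k-\tau^k_{ij}}$.

\begin{assumption}\label{as:D}
The delays satisfy $0\le\tau_{ij}^k\le\min\{D,k\}$. They are fixed before the draws of iteration $k$, and may otherwise depend on the whole past.
\end{assumption}

There are two ways to produce delayed samples. In both, the draws of one iteration are independent given the past.

\emph{(M.1) Fresh samples.} The samples used at iteration $k$ are new draws from the delayed distributions. Receivers with the same delay from agent $j$ may share them.

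\emph{(M.2) Relayed samples.} At iteration $k$, agent $j$ draws one batch of $M$ samples from $\bp_j^k$. Agent $i$ uses the batch drawn at iteration $k-\tau_{ij}^k$, so one batch may be used at several iterations.

The analysis in \cite{Du} treats the delayed gradient as unbiased given the current iterate, which corresponds to (M.1). A connected network can realize (M.1) by relaying batches and letting everyone use those of age exactly $D$, since each batch is then used at one iteration only. Define
\begin{equation}\label{rho}
\rho:=\begin{cases}(D+1)\gamma\Delta&\text{under (M.1)},\\ 2I(D+1)\gamma\Delta&\text{under (M.2)}.\end{cases}
\end{equation}

\begin{theorem}\label{th:delay}
Let Assumption~\ref{as:D} hold, let $M\ge1$ and $P^0$ be arbitrary, and let $0<\rho<1/K$. Then, in either model, $T^\star$ is finite almost surely, and (\ref{tail}) and (\ref{step}) hold with
\[
L=H\big(\lceil2/(\gamma\delta)\rceil+D+1\big),\qquad q=\theta^{MI^2L},
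\]
where $\theta=1/K-\rho$. For $K=2$ under (M.1), the same holds whenever $0<\rho<2$, with $\theta=(2-\rho)/4$.
\end{theorem}

The proof is in Appendix B. Combining the theorem with Proposition~\ref{pr:BF} gives a value guarantee that holds with probability one.

\begin{corollary}
Let Assumptions~\ref{as:F} and \ref{as:D} hold. Run the iteration on $F_\ell$, which has $K\ell$ strategies per agent, with a step-size that Theorem~\ref{th:delay} admits for $F_\ell$. For every $M\ge1$, it almost surely stops at strategies satisfying (\ref{ratio}).
\end{corollary}

Each evaluation of $F_\ell$ takes fewer than $2^\ell$ evaluations of $F$. The next result shows that the step-size bound for (M.1) has the right order in $K$, $D$ and $\Delta$ simultaneously.

\begin{proposition}\label{pr:tight}
Let $K$ be even, and let $I\ge2$, $M\ge1$ and $D\ge0$. Suppose that $\gamma,\Delta>0$ satisfy $\gamma K(D+1)\Delta>4$. There is a weighted coverage function with unique best responses and $\Delta^{\max}=\Delta$ for which the following holds in both models. From the uniform initialization, with delays $\tau_{ij}^k=k\bmod(D+1)$, the iterates fail to converge with positive probability.
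\end{proposition}

The proof is in Appendix C. For $K=2$, Theorem~\ref{th:delay} and Proposition~\ref{pr:tight} together locate the threshold under (M.1) exactly at $\gamma=2/((D+1)\Delta)$, for every number of agents.

\subsection{Two Variants}

As observed in \cite[Remark 2]{Du}, replacing the Euclidean distance by the Kullback--Leibler divergence turns (\ref{iter}) into the exponential weights update
\begin{equation}\label{KL}
p_i^{k+1}(a)\propto p_i^k(a)\exp\big(\gamma g_i^k(a)\big).
\end{equation}
For this update, our argument needs no bound on the step-size. In particular, the agents need not know $D$.

\begin{theorem}\label{th:KL}
Let Assumption~\ref{as:D} hold, let $P^0$ have positive entries, and let each vector $u_i(\cdot\,;A_{-i})$ have distinct entries. Run (\ref{KL}) with any $\gamma>0$ and $M\ge1$, in either model. Almost surely, there is an equilibrium $A$ such that all samples after some finite time agree with $A$, and $P^k\to\be_A$ geometrically.
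\end{theorem}

The proof is in Appendix D. Distinct entries can be enforced for any $F$. In (\ref{u}), replace $\chi_i$ by the rank of $a$, where a larger value of $F$ ranks higher and ties favor the earlier strategy. Improvement paths still never repeat a profile, which is the only other property of the $u_i$ that the proof needs. Theorem~\ref{th:KL} therefore holds in every finite potential game without ties, and answers the convergence question of \cite{DGR} for that class. With exact gradients, the same update can be chaotic in such games \cite{PPP}.

The second variant gives up independence of $I$ in exchange for a much smaller stopping time. Each agent holds a single sample $a_i^k$ and takes its step from that sample:
\begin{equation}\label{anchor}
\bp_i^{k+1}=\Pi_{\mathcal S}\big(\be_{a_i^k}+\gamma F(\cdot\,;A^{k-D}_{-i})\big),\quad a_i^{k+1}\sim\bp_i^{k+1}.
\end{equation}
The draws are independent, $A^0$ is arbitrary, and $A^t=A^0$ for $t<0$. This is a better-reply process with inertia \cite{Young}. Its analysis follows the usual pattern for concurrent migration protocols \cite{ABFH}, with an additional step for the delays.

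\begin{theorem}\label{th:anchor}
Let $F\ge0$ be nonconstant on profiles, and let $\delta_0$ be the smallest positive change of $F$ caused by one agent. With $\gamma=1/(4I(D+1)\Delta^{\max})$, the iteration (\ref{anchor}) satisfies
\begin{equation}\label{sum}
\sum_{k\ge0}\E\big[\|P^{k+1}-\be_{A^k}\|^2\big]\le2\gamma F(A^\star).
\end{equation}
The sequence $A^k$ stops at an equilibrium after at most $36I(D+1)\Delta^{\max}F(A^\star)/\delta_0^2$ iterations in expectation.
\end{theorem}

The proof is in Appendix E.

\section{Examples}\label{sec:ex}

Two coverage instances, both of which can be solved by hand, show the roles of sampling and of tie-breaking.

In the first, each agent covers either a common item of weight $3$ or a private item of weight $2$. Best responses are unique, and $K=\Delta=2$. Suppose that the agents use exact gradients, and that each gives probability $x$ to the common item. The update is
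\[
x\leftarrow x+\frac\gamma2\big(3(1-x)^{I-1}-2\big),
\]
clipped to $[0,1]$. For $\gamma=1/5$ and $I\ge12$, it alternates between $1/10$ and $0$ forever, because $0.9^{11}<1/3$. By Theorem~\ref{th:main}, the sampled iteration with the same step-size stops for every $I$. Thus the convergence here is due to the sampling.

In the second, two agents each choose one of three items, and $F$ counts the distinct items chosen. Take $M=1$, $D=0$, any $\gamma>0$ and the uniform initialization, and omit the bonus in (\ref{u}). Suppose that the other agent's sample is the item $c$. If $p_i(c)=0$, agent $i$ does not move. If $p_i(c)>0$, the probabilities of both other items strictly increase. Hence each support always contains at least two items, and the two supports always intersect. Every state is then left eventually, so the iteration never stops. Finite-time convergence for all objectives therefore requires some treatment of ties.

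\section{Conclusion}\label{sec:con}

The Jacobi-style iteration stops at an exact equilibrium with one sample per agent, under bounded delays, at a step-size that is independent of the number of agents and optimal up to a factor of four. We have not determined the exact constant for $K>2$. We also do not know whether the factor $I$ in (\ref{rho}) is needed for relayed samples, or whether the factor $D+1$ is needed when the delays are constant in time.

\section*{Appendix}

\subsection{Proof of Proposition~\ref{pr:BF}}

We include the argument of \cite{BF} for completeness. Agent $i$ does not gain by switching to $a_i^\star$ with a uniformly random label. Together with submodularity, this gives
\[
\sum_{J\ni c_i}\alpha_{|J|}F(a_i\,|\,A_J\setminus\{a_i\})\ge\sum_J\frac{|J|}{\ell}\alpha_{|J|}F(a_i^\star\,|\,A_J).
\]
Sum over $i$. On the left, the marginal values of the agents with label $c\in J$ add up to at most $F(A_J)-F(A_{J\setminus\{c\}})$. On the right, $\sum_iF(a_i^\star\,|\,A_J)\ge F(A^\star)-F(A_J)$. Let $\phi_j$ be the average of $F(A_J)$ over $|J|=j$, and let $r=1+1/\ell$. We obtain
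\[
\ell\sum_{j=1}^\ell r^{j-1}(\phi_j-\phi_{j-1})\ge\sum_{j=1}^\ell r^{j-1}\big(F(A^\star)-\phi_j\big).
\]
This telescopes to $\ell r^\ell\phi_\ell\ge\ell(r^\ell-1)F(A^\star)$, and $\phi_\ell=F(A)$.

\subsection{Proof of Theorems~\ref{th:main} and \ref{th:delay}}

Theorem~\ref{th:main} is the case $D=0$ of (M.1). Let $N$ be a bound on the number of draws per iteration: $N=MI$ in Theorem~\ref{th:main}, and $N=MI^2$ otherwise. Put $s:=\gamma\Delta$.

We state the two lemmas for both updates. Let $z=\bp$ for (\ref{iter}), and $z=\log\bp$ for (\ref{KL}). The \emph{deficit} of a strategy $a$ is
\[
d(a):=\max_b z(b)-z(a).
\]
A \emph{mode} is a strategy of deficit zero. For (\ref{iter}), $d(a)\le\rho$ implies $p(a)\ge1/K-\rho$. For (\ref{KL}), it implies $p(b)/p(a)\le e^\rho$ for all $b$.

\begin{lemma}\label{lem:step}
Let $\bp'$ result from $\bp$ by one update with a vector $\bg$ whose entries differ by at most $\Delta$, and let $d'$ be the new deficit.
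\begin{enumerate}
\item[(i)] For every $a$, we have $|d'(a)-d(a)|\le s$.
\item[(ii)] If $d'(a)>d(a)$ and $b$ is a mode of $\bp'$, then $g(b)>g(a)$.
\item[(iii)] For (\ref{iter}), if $g(b)\ge g(a)+\delta$ for all $a\ne b$, then $p'(b)\ge\min\{1,\,p(b)+\gamma\delta/2\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The projection has the form $\bp'=[\bp+\gamma\bg-\lambda\mathbf 1]^+$. Its entries sum to one, so $\gamma\min\bg\le\lambda\le\gamma\max\bg$. Hence no entry changes by more than $s$. Moreover, whenever $p'(b)>0$,
\begin{equation}\label{pair}
z'(b)-z'(a)\le z(b)-z(a)+\gamma\big(g(b)-g(a)\big).
\end{equation}
For (\ref{KL}), this holds with equality.

Taking $b$ to be a mode of $\bp'$ gives $d'(a)\le d(a)+\gamma(g(b)-g(a))$. This proves (ii) and one half of (i). For the other half, let $c$ be a mode of $\bp$. If $p'(a)>0$, apply (\ref{pair}) to $z'(a)-z'(c)$ to get $d'(a)\ge z'(c)-z'(a)\ge d(a)-s$. If $p'(a)=0$, which occurs only for (\ref{iter}), then $d'(a)\ge p'(c)\ge p(c)-s\ge d(a)-s$.

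For (iii), suppose that the support $V$ of $\bp'$ is not $\{b\}$. Then at least half of the elements $a\in V$ have $g(a)\le g(b)-\delta$. Summing the projection formula over $V$ shows that
\[
\lambda\le\frac{\gamma}{|V|}\sum_{a\in V}g(a)\le\gamma\big(g(b)-\delta/2\big).
\]
Thus $p'(b)\ge p(b)+\gamma g(b)-\lambda\ge p(b)+\gamma\delta/2$.
\end{IEEEproof}

Next, we assign a \emph{target} profile $A^k$ to each iteration. Targets are used only in the analysis. We say that iteration $k$ \emph{hits} if, for every $j$, all draws from a distribution of agent $j$ made at that iteration return $a_j^k$.

\begin{lemma}\label{lem:steer}
Fix $k_0$ and any history before iteration $k_0$. One can choose targets $A^k$ for $k\ge k_0$, each determined before the draws of its iteration, so that the following holds whenever iterations $k_0,\cdots,k-1$ all hit.
\begin{enumerate}
\item[(i)] The sequence $A^{k_0},\cdots,A^k$ changes at most $H-1$ times.
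\item[(ii)] Each $a_j^k$ has deficit at most $\rho$ in $\bp_j^k$. Under (M.1), the same holds in $\bp_j^t$ for $\max\{0,k-D\}\le t\le k$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In both models the targets will lie in order on one improvement path, which gives (i).

\emph{Model (M.1).} Define
\[
B_i^k:=\{a\in\mathcal A_i:d_i^k(a)\le s\},\qquad B^k:=\prod_iB_i^k.
\]
To choose $A^k$, start from $A^{k-1}$, or from any profile of $B^{k_0}$ if $k=k_0$. Follow an improvement path inside $B^k$ until no improving step inside $B^k$ remains. For this to be well defined, we must show that $A^k\in B^{k+1}$ after a hit.

A hit gives $\bg_i^k=u_i(\cdot\,;A^k_{-i})$. Let $b$ be a mode of $\bp_i^{k+1}$. By Lemma~\ref{lem:step}(i), we have $b\in B_i^k$. By the choice of $A^k$, it follows that $g_i^k(b)\le g_i^k(a_i^k)$. Lemma~\ref{lem:step}(ii) now gives
\[
d_i^{k+1}(a_i^k)\le d_i^k(a_i^k)\le s.
\]
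This holds for all agents at once, so $A^k\in B^{k+1}$.

Finally, Lemma~\ref{lem:step}(i) applies to every iteration, whether or not it hits. Going back at most $D$ iterations, we get $d_j^t(a_j^k)\le s+Ds=\rho$.

\emph{Model (M.2).} A receiver may now see a mixture of old and new targets, so we change one coordinate at a time. Put $w:=(D+1)s$ and $k_r:=k_0+r(D+1)$. Epoch $r$ consists of the iterations $k_r\le t<k_{r+1}$, and has a single target $A^{(r)}$. Let $A^{(0)}$ consist of modes at time $k_0$, and place the agents in a queue.

Call agent $i$ \emph{eligible after epoch $r$} if some strategy $b$ satisfies
\[
d_i^{k_{r+1}}(b)\le w,\qquad u_i(b;A^{(r)}_{-i})>u_i(a_i^{(r)};A^{(r)}_{-i}).
\]
If no agent is eligible, keep the target. Otherwise, the first eligible agent in the queue \emph{moves}: its target becomes such a $b$, and it goes to the back of the queue.

Fix an agent $i$ and a time $k$ in epoch $r$. Up to and including time $k_1$, the deficit of its target is at most $w$, so suppose $r\ge1$. Let $t_0$ be the time of its last move up to time $k$, or $k_1$ if it has not moved. Its target $a$ is constant on $[t_0,k]$, and has deficit at most $w$ at time $t_0$.

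Consider an iteration $t$ with $t_0\le t<k$, lying in epoch $v\ge1$. The batches used at $t$ come from epochs $v-1$ and $v$, whose targets differ in at most one coordinate. Hence
\[
\bg_i^t=u_i(\cdot\,;A^{(v')}_{-i})\quad\text{for some }v'\in\{v-1,v\}.
\]
If agent $i$ itself moved at time $k_v$, both choices agree and we take $v'=v$. In all cases $a_i^{(v')}=a$. We charge iteration $t$ to $v'$.

At most $D+1$ iterations are charged to $r$, and they raise the deficit of $a$ by at most $w$ in total. At most $2(D+1)$ are charged to any $v'<r$, and they raise it by at most $2w$.

Suppose that an iteration $t$ charged to $v'<r$ does raise the deficit. By Lemma~\ref{lem:step}(ii), a mode $b$ of $\bp_i^{t+1}$ is strictly better than $a$ against $A^{(v')}_{-i}$. Since $|t+1-k_{v'+1}|\le D+1$, Lemma~\ref{lem:step}(i) gives $d_i^{k_{v'+1}}(b)\le w$. So agent $i$ was eligible after epoch $v'$, but did not move. An agent ahead of it moved, and stays behind it until agent $i$ moves. This can happen for at most $I-1$ values of $v'$. Therefore
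\[
d_i^k(a)\le w+w+2w(I-1)=2Iw=\rho,
\]
which proves (ii).
\end{IEEEproof}

We now prove the theorems. Put $n_0=\lceil2/(\gamma\delta)\rceil$ and $n=n_0+D+1$, so that $L=Hn$. By Lemma~\ref{lem:steer}(ii), as long as the earlier iterations have hit, each draw returns its target with probability at least $\theta$. Given any history before $k_0$, the next $L$ iterations therefore all hit with probability at least $\theta^{NL}=q$.

Suppose that they do, and split them into $H$ blocks of length $n$. By Lemma~\ref{lem:steer}(i), the target is a constant profile $A$ on some block $t_1,\cdots,t_2$, where $t_2=t_1+D+n_0$. In both models, $\bg_i^t=u_i(\cdot\,;A_{-i})$ for $t_1+D\le t\le t_2$. Let $b_i$ be the unique maximizer of this vector. Applying Lemma~\ref{lem:step}(iii) $n_0$ times gives $\bp_i^{t_2}=\be_{b_i}$. But $p_i^{t_2}(a_i)\ge\theta>0$, so $a_i=b_i$. A maximizer of $u_i$ also maximizes $F$, so $A$ is an equilibrium of $F$.

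It remains to check that old information cannot disturb this state. Under (M.1), the gradient is already constant from iteration $t_1$, so $P^t=\be_A$ for all $t_2-D\le t\le t_2$. Under (M.2), all batches drawn at these times agree with $A$. In either case, induction with Lemma~\ref{lem:step}(iii) shows that all later samples agree with $A$, and that $P^t=\be_A$ for all $t\ge t_2$.

Applying this at $k_0=0,L,2L,\cdots$ proves (\ref{tail}). The bound (\ref{step}) follows, because $\|P^{k+1}-P^k\|^2$ is at most $2I$ and vanishes when $T^\star\le k$.

Finally, let $K=2$ and $\rho<2$ under (M.1), and put $\theta=(2-\rho)/4$. For the two strategies $a$ and $b$, the update adds $\gamma(g(a)-g(b))/2$ to $p(a)$ and clips the result to $[0,1]$. Each probability thus changes by at most $s/2$ per iteration. Redefine $B_i^k$ as the set of strategies whose probability is at least $\theta$ at all times in $[\max\{0,k-D\},k]$.

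If $b\notin B_i^k$, then $a$ had probability above $1-\theta$ at some time in this window. So $a$ has probability above $1-\theta-\rho/2=\theta$ throughout the window and at time $k+1$. Thus $B_i^k=\{a\}$ and $a\in B_i^{k+1}$. If instead both strategies lie in $B_i^k$, the target is a best reply, and its probability does not decrease after a hit. Hence $B^k$ is nonempty and $A^k\in B^{k+1}$ after a hit. Every draw again returns its target with probability at least $\theta$, and the rest of the proof is unchanged.

\subsection{Proof of Proposition~\ref{pr:tight}}

Put $m=K/2$ and $n=D+1$. Agents $1$ and $2$ each have $m$ left strategies and $m$ right strategies, with one marked strategy on each side. Every other agent has one marked strategy. For $\eta\in(0,1/2)$, define
\[
F=\frac{\Delta}{1+\eta}\big(\#\text{sides covered}+\eta\cdot\#\text{marked strategies chosen}\big),
\]
where only agents $1$ and $2$ cover sides. This is a weighted coverage function with unique best responses and $\Delta^{\max}=\Delta$. Let $h=\gamma\Delta/(1+\eta)$. Since $n\gamma\Delta>2/m$, we can take $\eta$ so small that
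\begin{equation}\label{flip}
nh(1-2\eta)\ge2/m.
\end{equation}

Divide time into periods of $n$ iterations. All samples used in a period come from the distributions held at its start. Consider agent $1$ or $2$ during one period, and suppose that:
\begin{enumerate}
\item all samples it uses from the other of these two agents are left strategies;
\item its left probabilities start at no more than $1/m+nh\eta$;
\item its right probabilities start out equal.
\end{enumerate}
Up to a constant, which does not affect the projection,
\[
\gamma\bg=h(\mathbf 1_{\rm right}+\eta\mathbf 1_{\rm marked}).
\]
At each step, the multiplier $\lambda$ of the projection is at least the average entry of $\gamma\bg$. So $\lambda\ge h/2>h\eta$, and a left probability that reaches zero stays there.

Let $\Lambda$ be the sum of the $n$ multipliers. Each right probability ends at $nh-\Lambda$ or more, so $\Lambda\ge nh-1/m$. By (\ref{flip}), each left probability ends at no more than
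\[
[1/m+2nh\eta-\Lambda]^+\le[2/m-nh(1-2\eta)]^+=0.
\]
The right probabilities end within $nh\eta$ of one another, so none exceeds $1/m+nh\eta$.

Consequently, if the three conditions hold for both agents in one period, they hold surely in the next with the sides exchanged. From the uniform initialization, they hold in the first period with positive probability. On this event, the supports alternate between the two sides forever.

\subsection{Proof of Theorem~\ref{th:KL}}

Let $\delta'>0$ be the smallest gap between two entries of any $u_i(\cdot\,;A_{-i})$. Fix $k_0$ and use the targets of Lemma~\ref{lem:steer}. A better strategy may now start with an arbitrarily small probability, so there is no uniform bound on the time needed. We show instead that \emph{all} iterations from $k_0$ on hit with probability bounded away from zero.

A draw from $\bp_j^t$ with target $a$ succeeds with probability $1/(1+o)\ge e^{-o}$, where
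\[
o=\sum_{b\ne a}p_j^t(b)/p_j^t(a)\le Ke^\rho.
\]
Take any finite run of hits, and an interval $[t_1,t_2]$ in it with constant target $A$. For $b\ne a_j$, the ratios $p_j^t(b)/p_j^t(a_j)$ with $t_1+D\le t\le t_2$ form a geometric sequence. Its quotient is at least $e^{\gamma\delta'}$ or at most $e^{-\gamma\delta'}$, and its terms are at most $e^\rho$ by Lemma~\ref{lem:steer}(ii). In both cases its sum is at most $e^\rho/(1-e^{-\gamma\delta'})$, however long the interval is.

After the first $2D$ iterations of the interval, every draw comes from one of these distributions. Each $\bp_j^t$ is drawn from at most $(D+1)N/I$ times. The run consists of at most $H$ such intervals. Hence the sum of $o$ over all of its draws is at most
\[
C:=HNKe^\rho\Big(2D+\frac{D+1}{1-e^{-\gamma\delta'}}\Big).
\]

Let $\pi_t$ be the conditional probability that iteration $t$ hits. Let $Z_k=\prod_{t=k_0}^{k-1}\pi_t^{-1}$ if iterations $k_0,\cdots,k-1$ all hit, and $Z_k=0$ otherwise. Then $Z_k$ is a martingale with mean one, and $Z_k\le e^C$. So, given any history before $k_0$, all later iterations hit with probability at least $e^{-C}$.

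On that event, the target is eventually a constant profile $A$. The geometric sequences above are then infinite and bounded, so all of them decrease, and $A$ is an equilibrium.

Let $\mathcal E$ be the event that all draws after some time agree with one profile $A$ in which each $a_i$ maximizes $u_i(\cdot\,;A_{-i})$. We have shown that $\mathcal E$ has conditional probability at least $e^{-C}$ at every time $k_0$. By L\'evy's zero--one law, these conditional probabilities converge almost surely to the indicator of $\mathcal E$. Hence $\Pr(\mathcal E)=1$. On $\mathcal E$, each ratio $p_j^t(b)/p_j^t(a_j)$ is eventually multiplied by at most $e^{-\gamma\delta}$ per iteration.

\subsection{Proof of Theorem~\ref{th:anchor}}

Write $\bg_i^k=F(\cdot\,;A^{k-D}_{-i})$ and $\bx_i^k=\bp_i^{k+1}-\be_{a_i^k}$. Let $\xi_i^k$ be the indicator of a switch, $a_i^{k+1}\ne a_i^k$. Its conditional mean is $\mu_i^k=1-p_i^{k+1}(a_i^k)\le\|\bx_i^k\|$. Both are zero for $k<0$.

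Pass from $A^k$ to $A^{k+1}$ one agent at a time. The change of $F$ due to agent $i$ equals $g_i^k(a_i^{k+1})-g_i^k(a_i^k)$, unless $i$ switches and another agent switches at some iteration in $[k-D,k]$. In that case, the two differ by at most $2\Delta^{\max}$. The optimality condition of the projection gives $\langle\bg_i^k,\bx_i^k\rangle\ge\|\bx_i^k\|^2/\gamma$. Therefore
\begin{align*}
\E\big[F(A^{k+1})-F(A^k)\big]\ge{}&\frac1\gamma\sum_i\E\|\bx_i^k\|^2\\
&-2\Delta^{\max}\sum_{i}\sum_{j\ne i}\sum_{t=k-D}^k\E[\xi_i^k\xi_j^t].
\end{align*}

Condition on $A^0,\cdots,A^t$. During iterations $t,\cdots,k$, agent $i$ sees the others only at times up to $k-D\le t$. So $\xi_i^k$ depends only on its own random draws, and is conditionally independent of $\xi_j^t$. Hence
\[
\E[\xi_i^k\xi_j^t]=\E[\mu_i^k\mu_j^t]\le\tfrac12\big(\E\|\bx_i^k\|^2+\E\|\bx_j^t\|^2\big).
\]
Summing over $k<T$ gives
\[
F(A^\star)\ge\Big(\frac1\gamma-2I(D+1)\Delta^{\max}\Big)\sum_{k<T}\sum_i\E\|\bx_i^k\|^2.
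\]
The factor in parentheses is $1/(2\gamma)$, which proves (\ref{sum}).

If $a_i^k$ maximizes $\bg_i^k$, then $\bx_i^k=0$. Otherwise, some $b$ is better by at least $\delta_0$. Since $\gamma\Delta^{\max}<1$, the strategy $a_i^k$ remains in the support, and (\ref{pair}) yields
\[
1-2\mu_i^k\le p_i^{k+1}(a_i^k)-p_i^{k+1}(b)\le1-\gamma\delta_0.
\]
Thus $\mu_i^k\ge\gamma\delta_0/2$. By (\ref{sum}), the expected number of iterations with some $\bx_i^k\ne0$ is at most $8F(A^\star)/(\gamma\delta_0^2)$, and the expected number of switches is at most $4F(A^\star)/\delta_0$.

If all $\bx_i^k$ vanish and no switch occurred in the previous $D$ iterations, then $A^k$ is an equilibrium and never changes again. The expected stopping time is therefore at most
\[
\frac{8F(A^\star)}{\gamma\delta_0^2}+\frac{4DF(A^\star)}{\delta_0}.
\]
Substituting $\gamma$ and using $\delta_0\le\Delta^{\max}$ gives the stated bound.

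\end{document}
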